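# Near-Optimal Adaptive Submodular Maximization under a Stochastic Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Many sequential decision problems ask for a valuable set of items when neither the state nor the cost of an item is known before it is chosen. We consider this problem for a non-decreasing adaptive submodular utility and a capacity that must hold with probability one. Parthasarathy (2020) obtained the approximation ratio $\frac16(1-\mathrm e^{-\beta/4})$, where $\beta$ is the accuracy of greedy selection. This is about $0.037$ when $\beta=1$.

We first give a policy, INDEX-MIX, with ratio $4\beta/15$, which exceeds $0.266$ when $\beta=1$. We then show that no polynomial-time policy has ratio $0.281$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. These results determine the best possible ratio to within a factor of $1.054$. They also show that random costs make the problem strictly harder than deterministic costs.

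## 1. Introduction

Adaptive submodularity (Golovin and Krause, 2011) describes diminishing returns under uncertainty: the expected benefit of an item can only fall as other items are selected and observed. The stochastic knapsack problem (Dean et al., 2008) describes uncertain costs: a policy learns the cost of an item after selecting it, and the first item to overflow the capacity is lost and ends the process.

Parthasarathy (2020) combined the two models. Items have arbitrarily correlated states and independent random costs, and the goal is to maximize the expected utility of the items that fit. That work gave the first constant approximation ratio for the problem. We ask how large the constant can be.

### 1.1. Our Contributions

**1) Adaptive Submodular Function + Stochastic Knapsack:** INDEX-MIX has ratio $4\beta/15$ (Theorem 2). On a ground set $E$, it uses the cost distributions and $O(|E|^2)$ evaluations of expected marginal utilities.

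**Significance:** The best previous ratio that we know for this problem is $\frac16(1-\mathrm e^{-\beta/4})\le\beta/24$ (Parthasarathy, 2020, Theorem 8). We improve it by a factor of at least $6.4$ for every $\beta$, and by more than $7$ for $\beta=1$. For linear utilities, the ratio $1/2-\varepsilon$ is known (Bhalgat, 2011; Ma, 2014); see Barak and Talgam-Cohen (2026) for a recent account. Fukunaga et al. (2019) and Yang et al. (2022) obtain about $0.110$ and $0.197$ in a related submodular model. Their items are independent but each item's cost is tied to its state, so neither model contains the other.

**2) Hardness of Approximation:** The ratio $0.281$ cannot be achieved in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 8). This holds even when marginal utilities can be computed exactly and each cost takes at most two values.

**Significance:** The only earlier barrier that we know is $1-1/\mathrm e$, inherited from maximum coverage (Feige, 1998). For deterministic costs, the ratio $\frac12(1-1/\mathrm e)>0.316$ is achievable (Parthasarathy, 2020, Theorem 14), so our bound separates the two problems. We leave open the exact threshold between $4/15$ and $0.281$.

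**3) Emulation with a Risk Allowance:** We write the optimal policy as a mixture of policies indexed by an exponential random variable, which limits the overflow risk that each may take. A potential function then pays for these policies in increasing order of allowance. This builds on the policy emulation of Parthasarathy (2020), the truncated costs of Dean et al. (2008), and the policy concatenation argument of Golovin and Krause (2011). Combining a greedy rule with a best single item is classical (Khuller et al., 1999), and our SINGLETON is the one in Parthasarathy's MIX policy.

### 1.2. Applications

Theorem 2 applies wherever the stochastic knapsack guarantee of MIX does. Examples are active learning with uncertain labeling effort, sensor placement with uncertain installation costs, and viral marketing under full-adoption feedback with uncertain incentives. Golovin and Krause (2011) establish adaptive submodularity for the corresponding utilities.

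## 2. Preliminaries

**Adaptive Stochastic Optimization:** Each item $e$ of a finite set $E$ has a state $S(e)$ and a cost $C(e)>0$. The costs are independent of one another and of $S$, while the states may be correlated. We take the priors to have finite support. The utility of $A\subseteq E$ is $f(A)=F(A,S)\ge0$. A subrealization $\varphi$ assigns states to a subset $dom(\varphi)$ of $E$, and $\varphi\subseteq S$ is the event that $S$ agrees with it. We consider only subrealizations of positive probability.

**Problem Formulation:** We scale the capacity to $1$. A policy selects items one at a time, using the states and costs seen so far and its own random choices. An item is *kept* if its cost is at most the residual capacity. Otherwise it is discarded and the policy ends. The policy may also stop voluntarily. Let $f(\pi)$ be the utility of the items kept by $\pi$. Let $\pi^\dagger$ be an optimal policy, and write $\mathrm{OPT}=\mathbf E[f(\pi^\dagger)]$. An $\arg\max$ is *$\beta$-approximate*, for $\beta\in(0,1]$, if it attains at least $\beta$ times the maximum.

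**Adaptive Functions:** Define
$$w_\varphi(e)=\mathbf E[f(dom(\varphi)\cup\{e\})-f(dom(\varphi))\mid\varphi\subseteq S].$$
In particular, $w_\varphi(e)=0$ for $e\in dom(\varphi)$.

**Definition 1 (Golovin and Krause, 2011)** *We call $f$ adaptive submodular if $\mathbf E[f(\emptyset)]=0$ and*
$$0\le w_{\varphi'}(e)\le w_\varphi(e)\qquad\text{for all } e\in E \text{ and } \varphi\subseteq\varphi'. \tag{1}$$

As in Parthasarathy (2020), the term includes monotonicity. Given a history with subrealization $\varphi$, the law of $S$ is its law given $\varphi\subseteq S$, and the unobserved costs remain independent of it. Selecting $e$ at residual capacity $b$ therefore increases the expected utility by
$$w_\varphi(e)\Pr[C(e)\le b]. \tag{2}$$

Throughout, $\xi$ is an exponential random variable of mean $1$, and $\mathbf E[X;\mathcal A]$ means $\mathbf E[X\mathbf 1_{\mathcal A}]$.

## 3. INDEX-MIX Policy

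Fix the constants $K=2.715$ and $L=1.035$, whose sum is $15/4$. Add to $E$ a dummy item with cost $2$, a constant state, and no effect on $f$. Selecting it amounts to stopping.

Let $e^*$ be a $\beta$-approximate maximizer of $w_\emptyset(e)\Pr[C(e)\le1]$, and put
$$M=\frac{w_\emptyset(e^*)\Pr[C(e^*)\le1]}{\beta},\qquad \mu=LM,\qquad z(b)=\max\{M-\mu b,0\}.$$
By (1),
$$w_\varphi(e)\Pr[C(e)\le1]\le M\qquad\text{for all }\varphi\text{ and }e. \tag{3}$$
If $M=0$, then $\mathrm{OPT}=0$ by (2), so we assume $M>0$.

For $b\in(0,1]$, the *index* $\rho_{\varphi,b}(e)$ is the number $\rho\ge z(b)/b$ that solves
$$w_\varphi(e)\Pr[C(e)\le b]=\mathbf E\big[\min\{(\rho+\mu)C(e),\ \rho b-z(b)\}\big]. \tag{4}$$
The right side vanishes at $\rho=z(b)/b$. It is continuous, strictly increasing, unbounded and piecewise linear in $\rho$, with at most one breakpoint for each value of $C(e)$. Hence the index is well defined and easy to compute.

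> **Algorithm 1** INDEX-MIX policy
>
> Run INDEX with probability $K/(K+L)=0.724$. Otherwise run SINGLETON.
>
> **Policy INDEX.** Set $b\leftarrow1$ and $\varphi\leftarrow\emptyset$. While $b>0$:
> 1. Select a $\beta$-approximate maximizer $e$ of $\rho_{\varphi,b}(e)$ over $E\setminus dom(\varphi)$.
> 2. If $C(e)>b$, discard $e$ and stop.
> 3. Set $\varphi\leftarrow\varphi\cup\{(e,S(e))\}$ and $b\leftarrow b-C(e)$.
>
> **Policy SINGLETON.** Select $e^*$, and keep it if $C(e^*)\le1$.

### 3.1. Analysis of INDEX-MIX

Let $\tau$, $\tau_g$ and $\tau_s$ denote INDEX-MIX, INDEX and SINGLETON.

**Theorem 2** *If $f$ is adaptive submodular, then $\mathbf E[f(\tau)]\ge\frac{4\beta}{15}\,\mathrm{OPT}$.*

**Proof outline:** Lemma 3 splits $\pi^\dagger$ into policies $\pi_y$ with risk allowance $y$. Lemma 4 tracks the value that $\pi_y$ can still add to a subrealization, and Lemma 5 bounds this value by the largest index. Lemma 7 combines these facts in a potential whose expected drop is at most $K$ times the expected gain of INDEX. The numerical Lemma 6 is proved in Appendix A.

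**Complete proof:** For $y\ge0$, the policy $\pi_y$ simulates $\pi^\dagger$ with the true states and with simulated costs. It is used only in the analysis and is not subject to the capacity. It maintains an allowance $\ell$, initially $y$, and it stops when $\pi^\dagger$ does.

Suppose $\pi^\dagger$ proposes $e$ at simulated residual capacity $a$, and let $q=\Pr[C(e)\le a]$. If $q=0$, then $\pi_y$ stops. Otherwise put
$$o=\frac{1-q}{q},\qquad c=\mathbf E[C(e)\mid C(e)\le a],$$
and proceed as follows.

- If $\ell\ge o$, accept $e$ and subtract $o$ from $\ell$.
- If $\ell<o$, then with probability $q\ell$ accept $e$ and replace $\ell$ by a fresh copy of $\xi$. With the remaining probability, stop.

On accepting $e$, the policy observes $S(e)$, draws a simulated cost from the law of $C(e)$ given $C(e)\le a$, and reports both to $\pi^\dagger$. Let $A_y=\{e_1,e_2,\dots\}$ be the set of accepted items. Let $a_i,o_i,c_i$ be the quantities attached to $e_i$.

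**Lemma 3** *For every $y\ge0$,*
$$\mathbf E\Big[\sum_i c_i\,\Big|\,S\Big]\le1\qquad\text{and}\qquad \mathbf E\Big[\sum_i o_i\,\Big|\,S\Big]\le y. \tag{5}$$
*If the initial allowance is an independent copy of $\xi$, then*
$$\mathbf E[f(A_\xi)]=\mathrm{OPT}\qquad\text{and}\qquad \mathbf E\Big[\sum_i(c_i+a_io_i)\Big]\le1. \tag{6}$$

**Proof** Fix $S$. The simulated costs sum to at most $1$ and have conditional means $c_i$. This gives the first part of (5).

Set $\ell$ to zero when the policy stops, and consider $\ell$ plus the sum of the $o_i$ accepted so far. The first rule leaves this quantity unchanged. The second preserves its expectation, because $q\ell(o+1)=\ell$. Any other way of stopping can only decrease it. This gives the second part of (5).

Now suppose that $\ell$ is exponential with mean $1$, conditional on $S$ and the simulated history. A proposal with $q>0$ is then accepted with probability
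$$\mathrm e^{-o}+q\int_0^o \ell\,\mathrm e^{-\ell}\,d\ell=\mathrm e^{-o}+q\big(1-(1+o)\mathrm e^{-o}\big)=q.$$
Given acceptance, the new allowance is again exponential with mean $1$, by memorylessness under the first rule and by construction under the second. By induction, the simulation has the same joint law with $S$ as a true run of $\pi^\dagger$, with rejection playing the role of overflow. Hence $\mathbf E[f(A_\xi)]=\mathrm{OPT}$.

Finally, a proposal with $q>0$ contributes $q(c+ao)=\mathbf E[\min\{C(e),a\}]$ in expectation to the sum in (6). In a true run, the quantities $\min\{C(e),a\}$ sum to at most $1$ over all selected items, including a discarded one. ∎

Define the *residual value* of $\pi_y$ at $\varphi$ by
$$D_\varphi(y)=\mathbf E\Big[f(A_y\cup dom(\varphi))-f(dom(\varphi))-\mu\sum_i(c_i+a_io_i)\ \Big|\ \varphi\subseteq S\Big].$$
It may be negative. The term involving $\mu$ is the part of the optimum that SINGLETON will pay for.

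**Lemma 4** *We have $\int_0^\infty D_\emptyset(y)\mathrm e^{-y}dy\ge\mathrm{OPT}-\mu$. Moreover, if $e\notin dom(\varphi)$ and $\varphi'=\varphi\cup\{(e,S(e))\}$, then*
$$\mathbf E[D_{\varphi'}(y)\mid\varphi\subseteq S]\ge D_\varphi(y)-w_\varphi(e). \tag{7}$$

**Proof** The first claim follows from (6). By the tower rule, the left side of (7) minus the right side equals
$$\mathbf E\big[f(A_y\cup dom(\varphi)\cup\{e\})-f(A_y\cup dom(\varphi))\mid\varphi\subseteq S\big].$$
Condition further on the random choices of $\pi_y$ and on the subrealization $\psi$ that it observes. The expression becomes $w_{\varphi\cup\psi}(e)$, which is nonnegative by (1). ∎

**Lemma 5** *Let $b\in(0,1]$, and suppose that $\rho\ge\rho_{\varphi,b}(e)$ for all $e\notin dom(\varphi)$, including the dummy item. Then $D_\varphi(y)\le\rho(1+by)$ for all $y\ge0$.*

**Proof** Put $R=\rho b-z(b)\ge0$. The definition of $z$ gives
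$$R\le\rho b\qquad\text{and}\qquad R+M\le(\rho+\mu)b. \tag{8}$$
Fix an item $e$ and a number $a\in[0,1]$. Write $w=w_\varphi(e)$ and $C=C(e)$. By (4),
$$w\Pr[C\le b]\le\mathbf E[\min\{(\rho+\mu)C,R\}],$$
and this holds trivially when $e\in dom(\varphi)$. Next, $\Pr[b<C\le1]\le\Pr[C\le1]\Pr[C>b]$, since the difference between the two sides is $\Pr[C>1]\Pr[C\le b]$. So (3) gives $w\Pr[b<C\le1]\le M\Pr[C>b]$. Therefore
$$w\Pr[C\le a]\le\mathbf E\big[\min\{(\rho+\mu)C,R\}+M\mathbf 1_{a>b}\mathbf 1_{C>b}\big].$$

We use (8) to bound the expression inside this expectation.

- If $C\le a$ and $C\le b$, it is at most $(\rho+\mu)C$.
- If $b<C\le a$, it is at most $R+M\le(\rho+\mu)C$.
- If $C>a$ and $a\le b$, it is at most $R\le\rho b$.
- If $C>a>b$, it is at most $R+M\le\rho b+\mu a$.

Thus
$$w\Pr[C\le a]\le(\rho+\mu)\mathbf E[C;C\le a]+(\rho b+\mu a)\Pr[C>a].$$
Apply this to $e_i$ and $a_i$, and divide by $\Pr[C(e_i)\le a_i]>0$, to obtain
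$$w_\varphi(e_i)-\mu(c_i+a_io_i)\le\rho(c_i+b\,o_i).$$
Now add the items of $A_y$ to $dom(\varphi)$ in their order of acceptance. By (1), the conditional expected increment due to $e_i$ is at most $w_\varphi(e_i)$. Hence $D_\varphi(y)\le\rho\,\mathbf E[\sum_i(c_i+b\,o_i)\mid\varphi\subseteq S]$, and (5) completes the proof. ∎

Let $u(v)=(1+2v/5)\mathrm e^{-v}$. This function decreases strictly from $u(0)=1$ to $u(\infty)=0$.

**Lemma 6** *Let $0\le v<v'\le\infty$ and $b\in(0,1]$, and define*
$$\theta=\frac{\int_v^{v'}(1+by)\mathrm e^{-y}dy}{u(v)-u(v')},\qquad \nu=\frac1{1+2v'/5}.$$
*Then $\theta+\nu\le K$ and $\theta z(b)\le(K-1)\mu(1-b)$.*

Consider an iteration of INDEX that starts at $(\varphi,b)$ and selects an item $e$ of index $\rho$. Write $C=C(e)$, $w=w_\varphi(e)$ and $z=z(b)$, and define
$$d=\frac{\rho b-z}{\rho+\mu},\qquad x=\mathbf E[C;C\le d],\qquad p=\Pr[C>d],\qquad h=\frac{x+bp}{b}.$$
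Then $0\le d<b$ and $0<h\le1$, with $h=1$ exactly when $p=1$. By (2) and (4), the expected gain of the iteration is
$$g=w\Pr[C\le b]=(\rho+\mu)x+(\rho b-z)p. \tag{9}$$

Call the first iteration with $C>d$ *final*. In every earlier iteration, the item is kept and the residual capacity stays positive. Because of the dummy item, a final iteration occurs within $|E|$ steps.

We maintain a number $v$, initially $0$. Each iteration replaces it by the solution $v'$ of $u(v')=(1-h)u(v)$. At the start of each iteration up to and including the final one, $v$ is finite, and we define
$$\Pi=\frac b{u(v)}\int_v^\infty D_\varphi(y)\mathrm e^{-y}dy,\qquad \Psi=\beta\Pi-(K-1)\mu(1-b).$$
After the final iteration, we set $\Pi=\Psi=0$. Primes denote values after the current iteration.

**Lemma 7** *In every iteration up to and including the final one, $\Psi-\mathbf E[\Psi']\le Kg$. The expectation is conditional on the history and on the choice of $e$.*

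**Proof** The value $v'$ does not depend on the realized cost or state of $e$. Moreover, $C$ is independent of $S$, and $\mathbf E[b-C;C\le d]=b(1-h)$. If $h<1$, it follows from (7) that
$$\mathbf E[\Pi']=\frac{b(1-h)}{u(v')}\int_{v'}^\infty\mathbf E[D_{\varphi'}(y)]\mathrm e^{-y}dy\ \ge\ \frac b{u(v)}\Big(\int_{v'}^\infty D_\varphi(y)\mathrm e^{-y}dy-w\,\mathrm e^{-v'}\Big).$$
If $h=1$, then $v'=\infty$, and both $\mathbf E[\Pi']$ and the last expression are zero.

Let $\theta$ and $\nu$ be as in Lemma 6. Every index is at most $\rho/\beta$, so Lemma 5 gives
$$\frac b{u(v)}\int_v^{v'}D_\varphi(y)\mathrm e^{-y}dy\le\frac\rho\beta\,\theta\,bh.$$
Since $\mathrm e^{-v'}=\nu(1-h)u(v)$ and $b(1-h)\le\Pr[C\le b]$, we also have $b\,w\,\mathrm e^{-v'}/u(v)\le\nu g$. As $\beta\le1$, these bounds yield
$$\beta(\Pi-\mathbf E[\Pi'])\le\theta\rho(x+bp)+\nu g.$$
By (9), $g-\mu x=\rho x+(\rho b-z)p\ge0$. Lemma 6 and $\nu\le1$ therefore give
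$$\begin{aligned}
\beta(\Pi-\mathbf E[\Pi'])&\le(\theta+\nu)(g-\mu x)+\nu\mu x+\theta zp\\
&\le Kg+(K-1)\mu\big((1-b)p-x\big).
\end{aligned}$$
On the other hand,
$$(1-b)-\mathbf E[1-b+C;\,C\le d]=(1-b)p-x.$$
So the change in the second term of $\Psi$ cancels the excess over $Kg$. ∎

**Proof [Theorem 2]** Initially $\Psi\ge\beta(\mathrm{OPT}-\mu)$ by Lemma 4. Sum Lemma 7 over the iterations up to the final one and take expectations. Later iterations have nonnegative expected gain, so
$$\beta(\mathrm{OPT}-\mu)\le K\,\mathbf E[f(\tau_g)].$$
Since $\beta\mu=L\,\mathbf E[f(\tau_s)]$, we conclude that
$$\beta\,\mathrm{OPT}\le K\,\mathbf E[f(\tau_g)]+L\,\mathbf E[f(\tau_s)]=\tfrac{15}4\,\mathbf E[f(\tau)].\qquad∎$$

## 4. Hard Instances

We reduce from the nearest codeword problem over $\mathbb F_2$, which is NP-hard to approximate within any constant factor (Arora et al., 1997). In parity-check form, the result is as follows. Fix any integer $\gamma\ge1$. Given vectors $\mathbf a_0\ne0,\mathbf a_1,\dots,\mathbf a_N\in\mathbb F_2^d$ and an integer $t\ge1$, it is NP-hard to distinguish these two cases:

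- **YES:** $\mathbf a_0$ is a sum of at most $t$ of the vectors $\mathbf a_1,\dots,\mathbf a_N$.
- **NO:** $\mathbf a_0$ is not a sum of at most $\gamma t$ of them.

The construction uses three known devices. The first is linear secret sharing (Karchmer and Wigderson, 1993). The second is hiding good items among bad ones, as in oracle lower bounds for submodular maximization (Nemhauser and Wolsey, 1978). The third is the use of rare, nearly full-size costs, as in the Bernoulli examples of Dean et al. (2008).

**Parameters.** Let $m=10^5$. Let $k\ge8m^{m+1}$ be an integer large enough for Lemma 10 below. Put
$$r_i=\Big(1-\frac1{4k}\Big)^i,\qquad \delta_j=\tfrac12(k^3+2)^{j-m-1},\qquad \gamma=\frac1{\delta_0},\qquad Q=9\gamma km^{m+1}.$$
None of these depends on the input. Note that $\sum_{i\ge1}r_i\le4k$.

**Items and costs.** There are three kinds of items.

- One *large item* costs $1-\delta_0$.
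- There are $N$ *keys*, each of cost $\delta_0/t$.
- Each *level* $j\in\{1,\dots,m\}$ has $k^2$ *classes* of $Q$ items each. An item of level $j$ costs $\delta_j$ with probability $1-k^{-2}$. Otherwise it costs $1-(k^3+1)\delta_j$, and we call it a *jump*.

**States.** Draw $J$ with $\Pr[J=j]=m^{-j-1}$ for $1\le j\le m$, and $J=0$ otherwise. Level $j$ is *alive* if $j\le J$ and *dead* if $j>J$. Independently, choose $k$ *good* items uniformly in each class, and call the others *bad*. The *secret* $Z$ consists of $J$ and all the good sets, written as bits $Z_1,\dots,Z_s$.

The state of a good item is $Z$. The state of a bad item says only that it is bad and whether its level is alive. The large item has a constant state. Given $Z$, draw $X_1,\dots,X_s\in\mathbb F_2^d$ independently, with $X_l$ uniform subject to $\langle\mathbf a_0,X_l\rangle=Z_l$. The state of key $n$ is $(\langle\mathbf a_n,X_l\rangle)_{l\le s}$.

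**Utility.** The utility is a sum of contributions. Keys contribute nothing, and the large item contributes $0.562$. If a set has $x$ bad and $y$ good items from class $i$ of level $j$, that class contributes
$$\frac{m^jr_i}{k}\Big[1-\Big(1-\frac1k\Big)^x\Big(1-\frac yk\Big)\Big]\ \text{ if the level is alive},\qquad \frac{m^jr_i}{k^2}\,\mathbf 1_{x+y\ge1}\ \text{ if it is dead}. \tag{10}$$
Level $j$ thus contributes at most $4m^j$ when alive and at most $4m^j/k$ when dead. The total utility is at most $9m^m$.

### 4.1. Analysis of the Hard Instances

**Theorem 8** *For adaptive submodular utilities, it is NP-hard to distinguish $\mathrm{OPT}\ge2.0019$ from $\mathrm{OPT}\le0.5622$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time policy has approximation ratio $0.281$. Both claims hold even when all of the following are true:*

- *$F(\cdot,\phi)$ is monotone and submodular for every realization $\phi$;*
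- *each cost takes at most two values;*
- *$F$, $w_\varphi(e)$ and $\Pr[\varphi\subseteq S]$ can be computed, and $S$ can be sampled given $\varphi\subseteq S$, in polynomial time.*

**Proof outline:** Lemma 9 checks that the instances are valid. In the YES case, a few keys reveal the secret. A policy can then go straight to the highest alive level, choose its good items, and survive one jump (Lemma 11). In the NO case, the keys are useless. Testing whether a higher level is alive then forfeits the chance to survive a jump at the current level, and testing any level forfeits the large item (Lemma 12). The estimates in Lemma 10 are proved in Appendix A.

**Complete proof:**

**Lemma 9** *The utility is adaptive submodular, and the instances have the three properties listed in Theorem 8.*

**Proof** Fix the secret. Up to the factor $m^jr_i/k^2$, the marginal utility in an alive class is $(1-1/k)^x(1-y/k)$ for a bad item and $(1-1/k)^x$ for a good item. In a dead class it is $\mathbf 1_{x+y=0}$. These expressions are nonnegative and non-increasing in $x$ and $y$. So $F(\cdot,\phi)$ is monotone and submodular.

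Next, the marginal utility of $e$ with respect to $dom(\varphi)$ is the same under all realizations consistent with $\varphi$. This is clear for the keys and the large item. For a level item there are three cases.

- If $dom(\varphi)$ misses the class of $e$, the marginal utility is $m^jr_i/k^2$.
- If it meets the class only in bad items, then $\varphi$ shows whether the level is alive. Since $y=0$, it does not matter whether $e$ is good.
- If it contains a good item of the class, then $\varphi$ determines $Z$.

Given $\varphi\subseteq\varphi'$, we can therefore evaluate both marginal utilities under one realization consistent with $\varphi'$. This proves (1).

There are only constantly many secrets. For each of them, the observed keys impose linear equations on the $X_l$. Gaussian elimination then gives the required probabilities and samples. ∎

Let $T$ satisfy $\Pr[T\ge n]=(1-k^{-2})^n$ for $n=0,1,\dots$, and define
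$$V_k=\sum_{n=1}^{k^3}\frac{r_{\lceil n/k\rceil}}{k^2}\Pr[\mathrm{Bin}(n,k^{-2})\le1],\qquad W_k(n)=\max_{\substack{x_i\ge0\\ \sum_ix_i\le n}}\ \sum_{i=1}^{k^2}\frac{r_i}k\Big[1-\Big(1-\frac1k\Big)^{x_i}\Big].$$
By (10), any $n$ bad items of an alive level $j$ contribute at most $m^jW_k(n)$.

**Lemma 10** *For all sufficiently large $k$, we have $V_k\ge1.44-1/m$ and $\mathbf E[W_k(T)]\le0.562$.*

**Lemma 11** *In the YES case, $\mathrm{OPT}\ge2.002-2/m$.*

**Proof** Select at most $t$ keys whose vectors sum to $\mathbf a_0$. They cost at most $\delta_0$, and their states sum to $Z$. If $J=0$, select the large item, which fits. If $J=j\ge1$, select the $k^3$ good items of level $j$ in increasing order of class.

The $n$th of these items adds $m^jr_{\lceil n/k\rceil}/k^2$ when kept. It is kept whenever the first $n$ include at most one jump, because
$$\delta_0+k^3\delta_j+1-(k^3+1)\delta_j\le1.$$
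The expected utility is therefore at least $0.562\Pr[J=0]+\sum_{j=1}^m m^{-j-1}m^jV_k$. Now use $\Pr[J=0]\ge1-1/m$ and Lemma 10. ∎

**Lemma 12** *In the NO case, $\mathrm{OPT}\le0.562+14/m$.*

**Proof** The costs impose the following restrictions on any kept set.

- (a) It has at most $\gamma t$ keys and at most $\gamma$ level items.
- (b) It cannot contain both the large item and a level item.
- (c) It has at most one jump, since each jump costs more than $1/2$.
- (d) It cannot contain both a jump of level $j$ and an item of a higher level, since $\delta_{j+1}>(k^3+1)\delta_j$.

Fix a policy. We first remove its access to the secret.

For uniform $X$ and any set $I$ of at most $\gamma t$ keys, the bit $\langle\mathbf a_0,X\rangle$ is independent of $(\langle\mathbf a_n,X\rangle)_{n\in I}$, because $\mathbf a_0$ lies outside the span of those vectors. Now fix $Z$ and a transcript of kept items with their states and costs. The $X_l$ affect the probability of this transcript only through the states of its keys. By (a), this probability is unchanged if the $X_l$ are drawn uniformly without constraints. The utility depends only on $Z$ and the kept set. We may therefore take the key states to be independent of $Z$.

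For $0\le j\le m$, let $\mathcal R_j$ be the run in which every level item reports that it is bad, and exactly the levels up to $j$ report that they are alive. Score this run accordingly, using (10). All these runs share the same costs, key states and random choices.

The run $\mathcal R_J$ is independent of the good sets. By (a), it keeps an item that is in fact good with probability at most $\gamma k/Q$. Otherwise it has the same kept set and utility as the true run. Replacing the true run by $\mathcal R_J$ thus changes the expected utility by at most $9m^m\gamma k/Q=1/m$.

The runs $\mathcal R_j$ and $\mathcal R_m$ agree until an item of level greater than $j$ is kept. This has two consequences.

- By (b), if one run keeps the large item, then all of them do. Let $p$ be the probability of this event.
- For $j\ge1$, let $\mathcal E_j$ be the event that $\mathcal R_j$ keeps a jump of level $j$. By (d), on $\mathcal E_j$ the run $\mathcal R_m$ keeps that jump too. By (c), the events $\mathcal E_j$ are disjoint, so $\sum_j\Pr[\mathcal E_j]\le1$.

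Let $\mathcal U_j$ be the event that $\mathcal R_j$ selects an item of level $j$ without having kept the large item. The selected item is either kept, which excludes the large item, or it ends the run. Hence $\Pr[\mathcal U_j]\le1-p$. Outside $\mathcal U_j$, no item of level $j$ is kept.

The event $\mathcal U_j$ is decided before any cost of level $j$ is revealed, and these costs are i.i.d. in their order of selection. Extend their sequence by independent copies. Given $\mathcal U_j$, the number of terms before the first jump has the law of $T$. Outside $\mathcal E_j$, this number bounds the number of kept items of level $j$. By Lemma 10, the expected contribution of level $j$ to $\mathcal R_j$ is at most
$$m^j\big(0.562(1-p)+4\Pr[\mathcal E_j]\big).$$

The levels below $j$ contribute at most $8m^{j-1}$. In every run, the dead levels together contribute at most $8m^m/k\le1/m$. The expected utility of the policy is therefore at most
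$$\frac2m+0.562\,p+\sum_{j=1}^m\frac1m\Big(0.562(1-p)+4\Pr[\mathcal E_j]+\frac8m\Big)\le0.562+\frac{14}m.\qquad∎$$

**Proof [Theorem 8]** The reduction takes polynomial time. With $m=10^5$, Lemmas 9, 11 and 12 give the stated gap on instances with the stated properties.

A policy with ratio $0.281$ has expected utility at least $0.281\cdot2.0019>0.5625$ in the YES case, and at most $0.5622$ in the NO case. The utility is bounded by a constant, and runs can be simulated in polynomial time. Averaging a constant number of runs of a polynomial-time policy would thus distinguish the two cases with bounded error. ∎

## References

S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.*, 54(2):317–331, 1997.

Z. Barak and I. Talgam-Cohen. Stochastic knapsack: Semi-adaptivity gaps and improved approximation. arXiv:2602.24042, 2026.

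A. Bhalgat. A $(2+\epsilon)$-approximation algorithm for the stochastic knapsack problem. Manuscript, 2011.

B. C. Dean, M. X. Goemans, and J. Vondrák. Approximating the stochastic knapsack problem: The benefit of adaptivity. *Math. Oper. Res.*, 33(4):945–964, 2008.

U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4):634–652, 1998.

T. Fukunaga, T. Konishi, S. Fujita, and K. Kawarabayashi. Stochastic submodular maximization with performance-dependent item costs. In *AAAI*, 2019.

D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *J. Artif. Intell. Res.*, 42:427–486, 2011.

M. Karchmer and A. Wigderson. On span programs. In *Structure in Complexity Theory*, 1993.

S. Khuller, A. Moss, and J. Naor. The budgeted maximum coverage problem. *Inf. Process. Lett.*, 70(1):39–45, 1999.

W. Ma. Improvements and generalizations of stochastic knapsack and multi-armed bandit approximation algorithms. In *SODA*, 2014.

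G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 3(3):177–188, 1978.

S. Parthasarathy. Adaptive submodular maximization under stochastic item costs. In *COLT*, PMLR 125:3133–3151, 2020.

S. Yang, S. Khuller, S. Choudhary, S. Mitra, and K. Mahadik. Correlated stochastic knapsack with a submodular objective. arXiv:2207.01551, 2022.

## Appendix A. Proofs of Lemmas 6 and 10

**Proof [Lemma 6]** The derivative of $u$ at $y$ is $-\frac{3+2y}5\mathrm e^{-y}$. So $\theta$ is a weighted average of $5(1+by)/(3+2y)$ over $y\in[v,v']$. This ratio is at most $5(1+y)/(3+2y)$, which increases to $5/2$.

If $v'=\infty$, then $\theta+\nu\le5/2$. Otherwise put $s=1+2v'$. Then
$$\theta+\nu\le\frac{5(s+1)}{2(s+2)}+\frac5{s+4}=\frac52+\frac{5/2}{s+6+8/s}\le\frac52+\frac{5/2}{6+4\sqrt2}<2.715.$$

The same weighted average shows that $\theta\le\max\{5/3,\,5b/2\}$. The second claim is trivial when $z(b)=0$. Since $(K-1)L>1.775$, it remains to check that
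$$\max\{5/3,\,5b/2\}\,(1-1.035\,b)\le1.775\,(1-b).$$
This is immediate for the term $5/3$. For the term $5b/2$ it reads $2.5875\,b^2-4.275\,b+1.775\ge0$. That holds because the discriminant is $18.275625-18.37125<0$. ∎

**Proof [Lemma 10]** Fix $y>0$, put $n=\lceil yk^2\rceil$, and let $k\to\infty$. Then $r_{\lceil n/k\rceil}\to\mathrm e^{-y/4}$ and $\Pr[\mathrm{Bin}(n,k^{-2})\le1]\to(1+y)\mathrm e^{-y}$. By Fatou's lemma,
$$\liminf_{k\to\infty}V_k\ge\int_0^\infty(1+y)\mathrm e^{-5y/4}dy=\frac{36}{25}=1.44.$$

For the second claim, couple $T$ and $\xi$ so that $T\le k^2\xi$. This is possible because $\Pr[T\ge n]\le\mathrm e^{-n/k^2}$. Let $\kappa=-k\ln(1-1/k)$, which tends to $1$, and let $U=\sqrt{\kappa\xi/2}$.

For a feasible vector in the definition of $W_k(T)$, put $s_i=\kappa x_i/k$. Then $(1-1/k)^{x_i}=\mathrm e^{-s_i}$ and $\frac1k\sum_is_i\le2U^2$. Hence
$$W_k(T)\le2U^2\mathrm e^{-U}+\frac1k\sum_{i=1}^{k^2}\max_{s\ge0}\big\{r_i(1-\mathrm e^{-s})-\mathrm e^{-U}s\big\}.$$
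The maximum is nonnegative and non-decreasing in $r_i$, and $r_i\le\mathrm e^{-i/(4k)}$. So the second term is at most
$$\begin{aligned}
\int_0^\infty\max_{s\ge0}\big\{\mathrm e^{-y/4}(1-\mathrm e^{-s})-\mathrm e^{-U}s\big\}dy
&=\int_0^{4U}\Big(\mathrm e^{-y/4}-\mathrm e^{-U}\big(1+U-\tfrac y4\big)\Big)dy\\
&=4-(4+4U+2U^2)\mathrm e^{-U}.
\end{aligned}$$
Thus $W_k(T)\le4-4(1+U)\mathrm e^{-U}=\int_0^U4y\,\mathrm e^{-y}dy$. Since $\Pr[U>y]=\mathrm e^{-2y^2/\kappa}$, dominated convergence gives
$$\limsup_{k\to\infty}\mathbf E[W_k(T)]\le\int_0^\infty4y\,\mathrm e^{-y-2y^2}dy=1-\int_0^\infty\mathrm e^{-y-2y^2}dy.$$
Finally, $\int_0^{1/4}\mathrm e^{-2s^2}ds\le\int_0^{1/4}(1-2s^2+2s^4)\,ds<0.24$. Completing the square,
$$\int_0^\infty\mathrm e^{-y-2y^2}dy=\mathrm e^{1/8}\Big(\sqrt{\pi/8}-\int_0^{1/4}\mathrm e^{-2s^2}ds\Big)>1.133\,(0.6266-0.24)>0.438.$$
The limit superior is therefore strictly less than $0.562$. ∎
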